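\documentclass[twocolumn,reprint,amsmath,amssymb,aps,pre]{revtex4-1}

\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\He}{He}
\let\var\relax
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aA}{\alpha_{\mathrm{A}}}
\newcommand{\Os}{\mathcal{O}_{\ast}}
\newcommand{\eop}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Activation function roughness and the analog storage capacity of wide treelike neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A smooth model with $N$ parameters cannot fit more than $N$ generic real numbers. Here, we ask how many real-valued targets per weight a wide treelike two-layer network can store to arbitrary accuracy if its activation function need not be smooth. We take Gaussian inputs, bounded random targets with a bounded density and a sufficiently small fixed amplitude, and nonlinear activations that obey mild growth and oscillation bounds. The number of inputs per branch tends to infinity before the width does. If the correlation between the responses of a hidden unit under weight vectors of overlap $1-\varepsilon$ is $1-\mathcal{O}(\varepsilon^{\ell})$, we prove that this analog capacity is at most $1/\ell$. Under a monotonicity condition on the correlation, a polynomial-time algorithm reaches the load $1/\ell$, with an error on every pattern that vanishes as a power of the width. The capacity is exactly one for rectified linear units, $6/5$ for the cube root, and two for the sign and every other threshold function. No monotone activation in our class exceeds two.
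\end{abstract}

\maketitle

The number of random associations that a network can store is a basic measure of its expressive power \cite{cover,gardner}. For two-layer networks, much of the theory concerns the treelike committee machine (TCM), whose hidden units see disjoint sets of inputs \cite{mitchison,barkai,engel,baldassi,zp,stojnic,annesi}. Zavatone-Veth and Pehlevan \cite{zp} organized the activation functions of wide TCMs by an exponent $\ell$, which describes how fast a hidden unit decorrelates when its weights are perturbed. One has $\ell=1$ on the Gaussian Sobolev class $\mathcal{H}^{1}(\gamma)$, and $\ell=1/2$ for the sign function. In their replica calculation for binary labels, it matters whether $\ell<1$, but the value of $\ell$ plays no further role.

In this Letter, we show that the value of $\ell$ governs a different task: the storage of real numbers. Under mild regularity assumptions, a wide TCM stores at most $1/\ell$ real targets per weight to arbitrary accuracy. For a class of activations that includes all threshold functions and all powers below the square root, this bound is attained in polynomial time. In particular, a committee of sign units stores exactly two real numbers per weight, twice what parameter counting allows a smooth network. The proofs neither use nor test the replica predictions for binary labels.

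Earlier work on real targets has concentrated on smooth models. Two-layer networks with smooth activations interpolate a number of points comparable to their number of parameters \cite{madden}. Urbani \cite{urbani} and Montanari and Subag \cite{ms} studied Gaussian random equations on a high-dimensional sphere, with smooth covariances for which one equation per unknown is the limit. Reference \cite{ms}, which analyzes an efficient algorithm for those equations, is the closest predecessor of our lower bound. The number $1/\ell$ has a classical counterpart in fixed dimension: a fractional Brownian field of index $\ell$ from $\mathbb{R}^{N}$ to $\mathbb{R}^{P}$ has a range of positive measure if $P<N/\ell$ \cite{kahane}. That fact does not say whether a prescribed target is hit as the dimension grows, or whether a preimage can be found.

\emph{The treelike committee machine}---We divide $N=Kd$ inputs among $K$ hidden units with unit weight vectors $\mathbf{w}_{j}\in\mathbb{R}^{d}$ and fixed readout weights $v_{j}=\pm1$. The response to pattern $\mu$ is
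\begin{align}
s^{\mu}(\mathbf{w})=\frac{1}{\sqrt{K}}\sum_{j=1}^{K}v_{j}\,g(\mathbf{w}_{j}\cdot\mathbf{x}_{j}^{\mu}).
\end{align}
We always shift and scale the activation $g$ to have mean zero and variance one under the standard Gaussian measure $\gamma$. There are $P=\lceil\alpha N\rceil$ patterns, with independent standard Gaussian components. The targets $y^{\mu}$ are independent of the inputs and of one another. They have root-mean-square amplitude $\tau$, and $y^{\mu}/\tau$ follows a fixed law with bounded support and bounded density. Choosing $\tau$ is equivalent to choosing the gain of the readout.

We take $d\to\infty$ before $K\to\infty$, as in \cite{zp}. An event holds \emph{with high probability} if, for every sufficiently large $K$, its probability tends to one as $d\to\infty$. A load $\alpha$ is \emph{storable} if there is a $\tau>0$ such that, for every $\delta>0$, with high probability some $\mathbf{w}$ satisfies
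\begin{align}
\max_{\mu\le P}|s^{\mu}(\mathbf{w})-y^{\mu}|\le\delta .
\end{align}
The amplitude may not depend on $\delta$, $K$, or $d$. The \emph{analog capacity} $\aA(g)$ is the supremum of the storable loads.

Since individual preactivations can be placed at chosen points, we need some pointwise control of $g$. Let $\omega_{r}(x)$ be the oscillation of $g$ on $(x-r,x+r)$. We call a Borel function $g$ \emph{tame} if it is not almost everywhere affine and, for some $C$ and all $M\ge1$ and $0<r\le1$,
\begin{align}\label{eqn:tame}
\sup_{|x|\le M}|g(x)|\le CM^{C},\quad \int_{-M}^{M}\omega_{r}\,dx\le CM^{C}r^{1/C}.
\end{align}
These bounds hold for H\"older functions, for monotone functions of polynomial growth, and for their linear combinations.

The activation enters our results through its coefficients $g_{k}$ in the orthonormal Hermite basis $\{\He_{k}\}$. For standard Gaussians $X$ and $Y$ with correlation $q$, let
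\begin{align}
\xi(q)=\E\,g(X)g(Y)=\sum_{k\ge1}g_{k}^{2}q^{k}.
\end{align}
This is the normalized effective order parameter of \cite{zp}. We say that $g$ \emph{has exponent $\ell$} if $1-\xi(1-\varepsilon)\sim\beta\varepsilon^{\ell}$ as $\varepsilon\downarrow0$ for some $\beta>0$. The exponent equals one precisely when $\sum_{k}kg_{k}^{2}<\infty$, that is, when $g\in\mathcal{H}^{1}(\gamma)$.

\emph{Counting distinguishable outputs}---Our upper bound applies even if a small fraction of the patterns may be abandoned. We state it for the clipped mean error
\begin{align}
\mathcal{E}(\mathbf{w})=\frac{1}{P}\sum_{\mu=1}^{P}\min\{|s^{\mu}(\mathbf{w})-y^{\mu}|,1\}.
\end{align}

\begin{theorem}\label{thm:upper}
Let $g$ be tame, with $1-\xi(1-\varepsilon)=\mathcal{O}(\varepsilon^{\ell})$ for some $0<\ell\le1$. For all $\tau>0$ and $\alpha>1/\ell$, there is a $\delta>0$, independent of $K$, such that $\inf_{\mathbf{w}}\mathcal{E}(\mathbf{w})\ge\delta$ with high probability. Hence $\aA(g)\le1/\ell$.
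\end{theorem}

Turning each weight vector through a small angle $\theta$ changes a typical output by $\mathcal{O}(\theta^{\ell})$. In Appendix \ref{app:upper}, we show that in a wide network this remains true, up to a logarithm, when the weights are chosen after seeing the data. The network therefore has at most about $\theta^{-N}$ output vectors at resolution $\theta^{\ell}$, against $\theta^{-\ell P}$ target vectors. This forces $\ell P\le N$.

\emph{Learning at the counting bound}---The counting argument gives no reason to expect that these output vectors reach a typical target. Our main result is that they do, under a condition on the shape of $\xi$.

\begin{theorem}\label{thm:lower}
Let $g$ be tame, let $0<\ell<1$, and suppose that
\begin{align}\label{eqn:shape}
(1-q^{2})^{1-\ell}\,\xi'(q)\ \text{is nondecreasing on }[0,1).
\end{align}
There are $\tau_{0},c>0$ such that, for all $\alpha\le1/\ell$ and $\tau\le\tau_{0}$, a randomized algorithm finds weights with
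\begin{align}
\max_{\mu\le P}|s^{\mu}(\mathbf{w})-y^{\mu}|\le K^{-c}
\end{align}
with high probability, in time polynomial in $d$ for each fixed $K$. If $g_{1}\neq0$, one can take $\tau_{0}^{2}=(1-\ell)^{3}g_{1}^{2}/(2\ell)$.
\end{theorem}

Here, time counts real arithmetic operations, Gaussian samples, and evaluations of $g$, $\omega_{r}$, and the Gaussian smoothings of $g$ and their derivatives. The theorem includes the critical load $\alpha=1/\ell$ itself.

The algorithm builds each $\mathbf{w}_{j}$ from many orthogonal increments, following the strategy of incremental message passing \cite{montanari,es,mz,hss}. When the weights have squared norm $q$, the remaining increments would contribute a variance $1-\xi(q)$ to each output if they were drawn at random. Each increment can instead be tilted, in part to cancel its own contribution to this noise and in part to shrink the residual accumulated so far. We give these two tilts strengths $a$ and $b$. In Appendix \ref{app:algorithm}, we derive a recursion for the mean squared residual $\rho$, whose continuum form is
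\begin{align}\label{eqn:ode}
\frac{d\rho}{dq}=(1-a)^{2}\xi'-2b\sqrt{\rho\,\xi''},\qquad a^{2}+b^{2}\le\frac{1}{\alpha},
\end{align}
with $\rho(0)=\tau^{2}$. After optimization over $a$ and $b$, this is the Hessian descent equation found in \cite{ms} for smooth Gaussian equations. We establish the recursion for the network itself, including discontinuous activations, with errors that are polynomially small in $K$. This accuracy allows a final convex program to repair every pattern that was missed.

For a rough activation, $\xi'$ and $\xi''$ both diverge as $q\uparrow1$, and the two terms in (\ref{eqn:ode}) compete at all scales. For the pure power law $\xi=1-(1-q)^{\ell}$, the equation has the solution
\begin{align}
a=\ell,\quad b^{2}=\ell(1-\ell),\quad \rho=(1-\ell)^{2}(1-\xi).
\end{align}
The residual vanishes at $q=1$, and the cost is $a^{2}+b^{2}=\ell$. This trajectory is thus available up to exactly the load allowed by counting. In Appendix \ref{app:recursion}, we extend it to a supersolution for every $\xi$ that obeys (\ref{eqn:shape}).

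\emph{Storage capacity}---If the function in (\ref{eqn:shape}) is bounded as well as nondecreasing, then both theorems apply, and
\begin{align}
\aA(g)=1/\ell .
\end{align}
The next theorem gives the main examples, together with what we can prove without (\ref{eqn:shape}) (see Appendices \ref{app:recursion} and \ref{app:examples}).

\begin{theorem}\label{thm:examples}
Let $g$ be tame.

(a) One has $\aA(g)\ge1$, with equality if $g\in\mathcal{H}^{1}(\gamma)$.

(b) If $g$ has exponent $\ell<1$, then $1<\aA(g)\le1/\ell$, and the supremum of $\aA(g+Q)$ over polynomials $Q$ is $1/\ell$.

(c) If $g$ is monotone, then $\aA(g)\le2$. Equality holds for every threshold function $\Theta(x-\vartheta)$.

(d) If $g$ is positively homogeneous of degree $\nu>0$ before centering, then $\aA(g)=\max\{1,2/(1+2\nu)\}$.
\end{theorem}

Among tame activations that have an exponent, $\mathcal{H}^{1}(\gamma)$ is therefore exactly the class on which parameter counting gives the right answer. It contains the rectified linear unit, the error function, the hyperbolic tangent, and the quadratic. The cube root has $\aA=6/5$. The sign function has $\aA=2$, and since $g_{1}^{2}=2/\pi$, this load is reached for all $\tau\le1/\sqrt{4\pi}\simeq0.28$. The targets can thus have more than a quarter of the amplitude of the output of an untrained network.

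Nonmonotone activations can do better. The function $\sum_{n}n^{-2}\cos(n^{m}x)$ has exponent $3/(2m)$ for integer $m\ge2$, so by (b) the capacity is unbounded over continuous tame activations. However, the exponent alone does not determine the capacity. The activation $x+\kappa\sign(x)$ has $\ell=1/2$ for all $\kappa>0$, yet its capacity tends to one as $\kappa\downarrow0$ (see Appendix \ref{app:examples}). Some condition on $\xi$ away from $q=1$ is therefore needed in Theorem \ref{thm:lower}.

We can also describe how storage fails above capacity.

\begin{theorem}\label{thm:transition}
Let $g$ satisfy the hypotheses of Theorems \ref{thm:upper} and \ref{thm:lower} with the same $\ell$, and fix $0<\tau\le\tau_{0}$. There are $C,c>0$ such that, for every sufficiently small $\eta>0$, at load $\alpha=(1+\eta)/\ell$ one has with high probability
\begin{align}
\eta^{C/\eta}\le\inf_{\mathbf{w}}\mathcal{E}(\mathbf{w})\le e^{-c/\sqrt{\eta}}.
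\end{align}
\end{theorem}

The smallest error is positive above capacity, but it vanishes faster than every power of $\alpha-\aA$. In this sense, the transition is of infinite order.

\emph{Discussion}---We have found the exact analog capacity of wide TCMs for tame activations in $\mathcal{H}^{1}(\gamma)$, for threshold functions, and for homogeneous functions. Rough activations gain capacity at a cost in precision. By the union bound in Appendix \ref{app:upper}, weights restricted to a fixed grid of angular spacing $\theta$ can reach error $\delta$ at load $\alpha$ only if $\theta=\mathcal{O}(\delta^{\alpha})$. In a sign committee at capacity, a weight must be specified to at least about $2n$ digits to set two outputs to $n$ digits each.

TCMs also serve as models of neurons with active dendrites \cite{poirazi}, and it was hypothesized in \cite{zp} that the sharpness of dendritic spikes benefits storage. Our results give an exact statement of this kind for a model neuron with a graded output. All-or-none branches store twice as many graded responses per synapse as smooth branches do, and no tame monotone nonlinearity improves on them. The comparison concerns the limit of high accuracy, so synaptic noise would limit the benefit.

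Several questions remain. We have not optimized $\tau_{0}$ or the exponent in $K^{-c}$, and our estimates require very wide networks. We do not know the exact capacity of a general rough activation that violates (\ref{eqn:shape}), or the true singularity between the bounds of Theorem \ref{thm:transition}. Our proofs use Gaussian inputs, whereas \cite{zp} considered binary ones. Finally, the output of a sign committee is a rescaled vote count, and it is natural to ask whether nearly $2N$ prescribed counts can be stored with no error at all.

\newpage
\onecolumngrid
\appendix

\section{Conventions and standard estimates}\label{app:prelim}

In this appendix, we fix notation and state the published inequalities that we use. The letters $C$ and $c$ denote positive constants, which may change between lines but never depend on $d$, $K$, or the number of steps $T$ introduced below. We write $o_{K}(1)$ for a quantity that vanishes when $d\to\infty$ and then $K\to\infty$. The $P\times d$ matrix with rows $\mathbf{x}_{j}^{\mu}$ is $\mathbf{X}_{j}$, and $Z$ is a standard Gaussian.

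The coefficients of $\xi$ are nonnegative and sum to one. Hence all derivatives of $\xi$ are nonnegative and nondecreasing on $[0,1)$, with $\xi^{(i)}(q)\le i!\,(1-q)^{-i-1}$. As $g$ is not affine, $\xi'$ and $\xi''$ are positive on $(0,1)$. Summing (\ref{eqn:tame}) over unit intervals against the Gaussian density gives $\E\,\omega_{r}(Z)+\E\,\omega_{r}(Z)^{2}\le Cr^{c}$. Let $X$ and $Y$ have correlation $1-\varepsilon$, and split according to whether $|X-Y|<r=\varepsilon^{1/4}$. The Cauchy--Schwarz and Chebyshev inequalities then show that every tame $g$ satisfies
\begin{align}\label{eqn:somepower}
2[1-\xi(1-\varepsilon)]=\E[g(X)-g(Y)]^{2}\le\E\,\omega_{r}(X)^{2}+C\,\mathbb{P}(|X-Y|\ge r)^{1/2}\le C\varepsilon^{c}.
\end{align}

We use four inequalities that can be found in \cite{blm}.
\begin{itemize}
\item \emph{Symmetrization and contraction.} For independent samples $x^{\mu}$, independent uniform signs $\epsilon_{\mu}$, a finite class of bounded functions $f$, and a 1-Lipschitz $\phi$, one has $\E\max_{f}\sum_{\mu}[\phi(f(x^{\mu}))-\E\phi(f(x^{\mu}))]\le2\,\E\max_{f}\sum_{\mu}\epsilon_{\mu}f(x^{\mu})$.
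\item \emph{Bernstein's maximal inequality.} Consider at most $e^{H}$ sums, each of $P$ independent centered terms that are bounded by $L$ and have variance at most $\sigma^{2}$. Their maximum has mean at most $\sigma\sqrt{2PH}+LH$.
\item \emph{Bounded differences.} If a function of independent variables changes by at most $c_{\mu}$ when the $\mu$th variable is changed, it exceeds its mean by $t$ with probability at most $\exp(-2t^{2}/\sum_{\mu}c_{\mu}^{2})$.
\item \emph{Rosenthal's inequality.} For independent centered $Y_{j}$ and $p\ge2$, one has $\E|\sum_{j}Y_{j}|^{p}\le C_{p}[(\sum_{j}\E Y_{j}^{2})^{p/2}+\sum_{j}\E|Y_{j}|^{p}]$.
\end{itemize}

Finally, the singular values of an $m\times n$ standard Gaussian matrix with $m\le n$ lie within $\sqrt{m}+t$ of $\sqrt{n}$, except with probability $2e^{-t^{2}/2}$ \cite{ds}. Put $m=\lceil10d/\log^{2}K\rceil$. Since $\log\binom{P}{m}\le m\log(eP/m)=o_{K}(1)\,d$, a union bound shows that with high probability, for all $j$,
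\begin{align}\label{eqn:rip}
\Vert\mathbf{X}_{j}\Vert\le2\sqrt{P},\quad\text{and every $m\times d$ submatrix of $\mathbf{X}_{j}$ has all its singular values in }[\sqrt{d}/2,\,2\sqrt{d}].
\end{align}

\section{The upper bound on the capacity}\label{app:upper}

In this appendix, we prove Theorem \ref{thm:upper} and the lower bound in Theorem \ref{thm:transition}. We use the metric $\mathrm{D}(\mathbf{s},\mathbf{s}')=P^{-1}\sum_{\mu}\min\{|s^{\mu}-s'^{\mu}|,1\}$ on $\mathbb{R}^{P}$. For $i\ge1$, let $\mathcal{N}_{i}$ be a $2^{-i}$-net of the unit sphere of $\mathbb{R}^{d}$ with $|\mathcal{N}_{i}|\le(3\cdot2^{i})^{d}\le e^{2id}$, and let $\pi_{i}$ map each point to a nearest point of $\mathcal{N}_{i}$. The next lemma combines chaining with the usual Rademacher reduction of a network to one hidden unit \cite{bm}.

\begin{lemma}\label{lem:cover}
Let $g$ be as in Theorem \ref{thm:upper}, and fix $\alpha\ge1$ and $i_{0}\ge1$. With high probability, for every $\mathbf{w}$ there is a $\mathbf{w}^{\circ}\in\mathcal{N}_{i_{0}}^{K}$ with $\mathrm{D}(\mathbf{s}(\mathbf{w}),\mathbf{s}(\mathbf{w}^{\circ}))\le C2^{-\ell i_{0}}\sqrt{i_{0}}$, where $C$ depends only on $g$ and $\ell$.
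\end{lemma}

\emph{Proof.} We first truncate. Let $L=1+\sup_{|x|\le\log K}|g(x)|$, which is at most a power of $\log K$. Let $\bar{g}$ be $g$ clipped to $[-L,L]$, and let $\bar{\mathbf{s}}$ be the corresponding outputs. Clipping does not increase increments. On the event (\ref{eqn:rip}), fewer than $m$ entries of $\mathbf{X}_{j}\mathbf{w}_{j}$ exceed $\log K$ in magnitude, because $m\log^{2}K>4d$. Thus $\mathrm{D}(\mathbf{s}(\mathbf{w}),\bar{\mathbf{s}}(\mathbf{w}))\le Km/P=o_{K}(1)$ for all $\mathbf{w}$.

Next, we pass to a fine net. Let $r$ be a negative power of $K$ with $\E\,\omega_{r}(Z)\le1/K$. Let $i_{1}=\mathcal{O}(\log K)$ be the least integer with $2^{-i_{1}}\le r/K$, and put $\mathbf{w}_{j}'=\pi_{i_{1}}\mathbf{w}_{j}$. By (\ref{eqn:rip}), at most $4P/K^{2}$ entries of $\mathbf{X}_{j}(\mathbf{w}_{j}-\mathbf{w}_{j}')$ have magnitude $r$ or more. With $\bar{\omega}=\min\{\omega_{r},2L\}$, it follows that
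\begin{align}\label{eqn:fine}
\mathrm{D}(\bar{\mathbf{s}}(\mathbf{w}),\bar{\mathbf{s}}(\mathbf{w}'))\le\frac{4}{K}+\frac{\sqrt{K}}{P}\max_{j}\max_{\mathbf{u}\in\mathcal{N}_{i_{1}}}\sum_{\mu}\bar{\omega}(\mathbf{u}\cdot\mathbf{x}_{j}^{\mu}).
\end{align}
As $e^{x}\le1+2x$ on $[0,1]$, we have $\E\exp[\sum_{\mu}\bar{\omega}(\mathbf{u}\cdot\mathbf{x}_{j}^{\mu})/(2L)]\le\exp[P/(KL)]$. By Markov's inequality and a union bound, the maximum in (\ref{eqn:fine}) is at most $2P/K+6Li_{1}d$, except with probability $Ke^{-i_{1}d}$. Since $d/P\le1/K$, the right side of (\ref{eqn:fine}) is then $o_{K}(1)$.

We now set $\mathbf{w}_{j}^{\circ}=\pi_{i_{0}}\mathbf{w}_{j}'$ and bound $\Phi=\max_{\mathbf{w}'\in\mathcal{N}_{i_{1}}^{K}}\mathrm{D}(\bar{\mathbf{s}}(\mathbf{w}'),\bar{\mathbf{s}}(\mathbf{w}^{\circ}))$. For unit vectors $\mathbf{u}$ and $\mathbf{u}'$, the difference $\bar{g}(\mathbf{u}\cdot\mathbf{x})-\bar{g}(\mathbf{u}'\cdot\mathbf{x})$ is centered, with variance at most $2[1-\xi(\mathbf{u}\cdot\mathbf{u}')]\le C\Vert\mathbf{u}-\mathbf{u}'\Vert^{2\ell}$. The branches are independent, so $\E|\bar{s}^{\mu}(\mathbf{w}')-\bar{s}^{\mu}(\mathbf{w}^{\circ})|\le C2^{-\ell i_{0}}$ for fixed $\mathbf{w}'$. After symmetrization and contraction with $\phi(x)=\min\{|x|,1\}$, the maximum separates over branches, giving
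\begin{align}
\E\Phi\le C2^{-\ell i_{0}}+\frac{2\sqrt{K}}{P}\,\E\max_{\mathbf{u}\in\mathcal{N}_{i_{1}}}\sum_{i=i_{0}+1}^{i_{1}}\sum_{\mu}\epsilon_{\mu}\left[\bar{g}(\pi_{i}\mathbf{u}\cdot\mathbf{x}_{1}^{\mu})-\bar{g}(\pi_{i-1}\mathbf{u}\cdot\mathbf{x}_{1}^{\mu})\right].
\end{align}
At level $i$ there are at most $e^{4id}$ pairs $(\pi_{i}\mathbf{u},\pi_{i-1}\mathbf{u})$, each at distance at most $3\cdot2^{-i}$. Bernstein's maximal inequality yields
\begin{align}
\E\Phi\le C2^{-\ell i_{0}}+\frac{C\sqrt{K}}{P}\sum_{i=i_{0}+1}^{i_{1}}\left(2^{-\ell i}\sqrt{Pid}+Lid\right)\le C2^{-\ell i_{0}}\sqrt{i_{0}}+\frac{CLi_{1}^{2}}{\sqrt{K}}.
\end{align}
The last term is $o_{K}(1)$. One pattern changes $\Phi$ by at most $1/P$, so $\Phi\le\E\Phi+P^{-1/4}$ with high probability. For large $K$, the $o_{K}(1)$ terms are smaller than $2^{-\ell i_{0}}$, and the triangle inequality completes the proof. \eop

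\medskip
\emph{Proof of Theorem \ref{thm:upper}.} The targets have a bounded density, so for any fixed $\mathbf{s}\in\mathbb{R}^{P}$ and $t>0$,
\begin{align}
\mathbb{P}[\mathrm{D}(\mathbf{s},\mathbf{y})\le t]\le e^{P}\prod_{\mu}\E\,e^{-\min\{|s^{\mu}-y^{\mu}|,1\}/t}\le[e(Ct+e^{-1/t})]^{P}\le(Ct)^{P}.
\end{align}
Write $\alpha=(1+\eta)/\ell$ and $\delta=2^{-\ell i_{0}}\sqrt{i_{0}}$. On the event of Lemma \ref{lem:cover}, if some $\mathbf{w}$ has $\mathcal{E}\le\delta$, then some point of $\mathcal{N}_{i_{0}}^{K}$ has $\mathcal{E}\le C\delta$. Conditionally on the inputs, the latter event has probability at most
\begin{align}
(3\cdot2^{i_{0}})^{N}(C\delta)^{P}\le\left[3\cdot2^{-\eta i_{0}}(C\sqrt{i_{0}})^{\alpha}\right]^{N},
\end{align}
provided that $C\delta\le1$. For large $i_{0}$ this proviso holds and the bracket is less than one, which proves the theorem. For small $\eta$ it suffices to take $i_{0}=\lceil C'\eta^{-1}\log(1/\eta)\rceil$. Then $\delta\ge\eta^{C/\eta}$, which is the lower bound in Theorem \ref{thm:transition}. \eop

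\section{The learning algorithm}\label{app:algorithm}

In this appendix, we construct and analyze the algorithm for an arbitrary tame $g$ and load $\alpha$. Fix a number of steps $T\ge2$, and put
\begin{align}
n=T-1,\qquad q_{k}=k/T,\qquad\Delta_{k}=\xi(q_{k})-\xi(q_{k-1}),\qquad\Delta_{k}'=\xi'(q_{k})-\xi'(q_{k-1}).
\end{align}
A \emph{schedule} is a deterministic choice of $a_{k}\in[0,1]$ and $b_{k}\ge0$ with $a_{k}^{2}+b_{k}^{2}\le1/\alpha$, for $1\le k\le n$. It defines the recursion
\begin{align}\label{eqn:recursion}
\rho_{0}=\tau^{2},\qquad\rho_{k}=\left(\sqrt{\rho_{k-1}}-b_{k}\sqrt{\Delta_{k}'/T}\right)_{+}^{2}+(1-a_{k})^{2}\Delta_{k},
\end{align}
where $x_{+}=\max\{x,0\}$. Our goal is the following statement.

\begin{lemma}\label{lem:main}
Suppose that a schedule is given for each large $T$, and let $\rho_{\ast}=\limsup_{T\to\infty}\rho_{T-1}$.

(i) With high probability, some $\mathbf{w}$ has $\mathcal{E}(\mathbf{w})\le C\sqrt{\rho_{\ast}}+o_{K}(1)$, where $C$ depends only on the law of $y/\tau$.

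(ii) If $\rho_{T-1}=\mathcal{O}(T^{-c_{0}})$ for some $c_{0}>0$, then with high probability a polynomial-time algorithm finds $\mathbf{w}$ with $\max_{\mu}|s^{\mu}(\mathbf{w})-y^{\mu}|\le K^{-c}$, where $c>0$ depends only on $g$ and $c_{0}$.
\end{lemma}

\subsection{Reduction to a single pattern}

Let $y$ be one target, and let $Z_{jk}$ and $\zeta_{jk}$, for $j\le K$ and $k\le T$, be independent standard Gaussians that are independent of $y$. Let $\mathcal{F}_{k}$ be generated by $y$ and the Gaussians whose second index is at most $k$. We call $\mathcal{F}_{k}$-measurable variables $f_{jk}$, $1\le k\le n$, \emph{controls} if $\E f_{jk}f_{jk'}=\delta_{kk'}$ for each $j$. They define the fields
\begin{align}\label{eqn:fields}
h_{j}=\frac{1}{\sqrt{T}}\sum_{k=1}^{T}Z_{jk}+\frac{U_{j}}{\sqrt{K}},\qquad U_{j}=\frac{1}{\sqrt{\alpha T}}\sum_{k=1}^{n}f_{jk}.
\end{align}
The next lemma plays the role of state evolution in \cite{es,mz,hss}. We prove it directly, by an adaptive version of the bidiagonalization of a Gaussian matrix \cite{silverstein}.

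\begin{lemma}\label{lem:reduction}
Fix $K$, $T$, and the controls. A randomized algorithm, using $\mathcal{O}(T)$ products with each $\mathbf{X}_{j}$ and its transpose, computes unit vectors $\mathbf{w}_{j}$ and vectors $\mathbf{h}_{j}\in\mathbb{R}^{P}$ such that the rows $(y^{\mu},h_{1}^{\mu},\ldots,h_{K}^{\mu})$ are independent copies of $(y,h_{1},\ldots,h_{K})$, and $\Vert\mathbf{X}_{j}\mathbf{w}_{j}-\mathbf{h}_{j}\Vert/\sqrt{P}\to0$ in probability as $d\to\infty$.
\end{lemma}

\emph{Proof.} Sample the $\zeta_{jk}^{\mu}$ in advance. All branches run in parallel, and we suppress the index $j$. We build orthonormal vectors $\mathbf{u}_{1},\ldots,\mathbf{u}_{T}\in\mathbb{R}^{d}$ and $\mathbf{p}_{1},\ldots,\mathbf{p}_{n}\in\mathbb{R}^{P}$, starting from a fixed $\mathbf{u}_{1}$. Let $\Sigma_{k}$ and $\Pi_{k}$ project onto the first $k$ vectors of these two families, respectively. At step $k$, draw a fresh standard Gaussian vector $\mathbf{Z}_{k}'$ and set
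\begin{align}
\mathbf{Z}_{k}=(\mathbf{I}-\Pi_{k-1})\mathbf{X}\mathbf{u}_{k}+\Pi_{k-1}\mathbf{Z}_{k}'.
\end{align}
If $k\le n$, then once all branches have done this, evaluate the control on each pattern to obtain $\mathbf{f}_{k}\in\mathbb{R}^{P}$. Let $\mathbf{p}_{k}$ be the normalization of $(\mathbf{I}-\Pi_{k-1})\mathbf{f}_{k}$. If that vector vanishes, choose a unit vector orthogonal to $\mathbf{p}_{1},\ldots,\mathbf{p}_{k-1}$ by a fixed rule. Finally, put
\begin{align}
\chi_{k}=\Vert(\mathbf{I}-\Sigma_{k})\mathbf{X}^{\mathrm{T}}\mathbf{p}_{k}\Vert,\qquad\mathbf{u}_{k+1}=(\mathbf{I}-\Sigma_{k})\mathbf{X}^{\mathrm{T}}\mathbf{p}_{k}/\chi_{k}.
\end{align}

Condition on the targets, the $\zeta$'s, and the quantities $\mathbf{Z}$, $\mathbf{p}$, $\chi$, $\mathbf{u}$ produced before step $k$. We claim that the matrices $(\mathbf{I}-\Pi_{k-1})\mathbf{X}(\mathbf{I}-\Sigma_{k-1})$ of the different branches are then independent standard Gaussian maps between the indicated subspaces. This is true for $k=1$. Step $k$ reveals the column of this map along the known direction $\mathbf{u}_{k}$, and then the row of the remainder along $\mathbf{p}_{k}$, which is determined by what has already been revealed. By rotational invariance, each revealed vector is standard Gaussian in its subspace and independent of what remains. This proves the claim by induction. It also shows that the $\mathbf{Z}_{jk}$ are independent standard Gaussian vectors, independent of the targets and the $\zeta$'s, and that $\chi_{k}^{2}$ is chi-squared with $d-k$ degrees of freedom.

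Since $\mathbf{X}^{\mathrm{T}}\mathbf{p}_{i}$ lies in the span of $\mathbf{u}_{1},\ldots,\mathbf{u}_{i+1}$, we have $\Pi_{k}\mathbf{X}\mathbf{u}_{k+1}=\chi_{k}\mathbf{p}_{k}$. Therefore $\mathbf{X}\mathbf{u}_{1}=\mathbf{Z}_{1}$ and
\begin{align}
\mathbf{X}\mathbf{u}_{k+1}=\mathbf{Z}_{k+1}+\chi_{k}\mathbf{p}_{k}-\Pi_{k}\mathbf{Z}_{k+1}'.
\end{align}
The last term has mean squared norm $k$, and $\chi_{k}/\sqrt{P}\to(\alpha K)^{-1/2}$. By the law of large numbers, the Gram matrix of the vectors $\mathbf{f}_{k}/\sqrt{P}$ tends to the identity, so $\Vert\mathbf{p}_{k}-\mathbf{f}_{k}/\sqrt{P}\Vert\to0$. The lemma follows with $\mathbf{w}=T^{-1/2}\sum_{k}\mathbf{u}_{k}$ and with $\mathbf{h}$ given by (\ref{eqn:fields}). \eop

\subsection{Choice of the controls}

We write $\Vert\cdot\Vert_{L^{p}}$ for the norm conditional on $y$. All bounds on such norms are uniform over the support of $y$. A variable is $\Os(t)$ if, for every $p$, this norm is at most $C_{p}T^{C}t$, where the exponent $C$ depends only on $g$. By H\"older's inequality, such bounds multiply.

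\begin{lemma}\label{lem:controls}
For every schedule there are controls such that $h_{j}=\Os(1)$ and such that $S=K^{-1/2}\sum_{j}v_{j}g(h_{j})$ satisfies, for every $p\ge4$,
\begin{align}\label{eqn:moments}
\Vert S-y\Vert_{L^{p}}\le C_{p}\left(\sqrt{\rho_{n}}+\sqrt{1-\xi(q_{n})}\right)+C_{p}'\,T^{C}K^{-1/4}.
\end{align}
Here $C_{p}$ depends only on $p$ and the law of $y/\tau$, and $C$ depends only on $g$.
\end{lemma}

\emph{Proof.} Let $G(q,x)=\E\,g(x+\sqrt{1-q}\,Z)$. Differentiating the Gaussian kernel gives $|\partial_{x}^{i}G(q,x)|\le CT^{i/2}(1+|x|)^{C}$ for $q\le q_{n}$ and $i\le2$. For $0\le k\le n$, put
\begin{align}
B_{jk}=\frac{1}{\sqrt{T}}\sum_{i\le k}Z_{ji},\qquad M_{jk}=G(q_{k},B_{jk}),\qquad D_{jk}=\partial_{x}G(q_{k},B_{jk}).
\end{align}
Both $M_{jk}$ and $D_{jk}$ are martingales in $k$, with $M_{j0}=0$ and $D_{j0}=g_{1}$. The expansion $G(q,x)=\sum_{i}g_{i}q^{i/2}\He_{i}(x/\sqrt{q})$ gives $\E M_{jk}^{2}=\xi(q_{k})$ and $\E D_{jk}^{2}=\xi'(q_{k})$. Some $g_{i}$ with $i\ge2$ is nonzero, so $\Delta_{k}'$ and $\xi'(q_{k})$ are at least $g_{i}^{2}T^{-i}$ for $k\ge1$. Dividing by them therefore preserves $\Os$ bounds.

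Define the output increments and the intended residuals by
\begin{align}\label{eqn:residual}
W_{k}=\frac{1}{\sqrt{K}}\sum_{j}v_{j}(M_{jk}-M_{j,k-1}),\qquad R_{0}=y,\qquad R_{k}=(1-\lambda_{k})R_{k-1}-(1-a_{k})W_{k},
\end{align}
where $\lambda_{k}=\min\{1,b_{k}\sqrt{\Delta_{k}'/(T\rho_{k-1})}\}$, with $\lambda_{k}=1$ if $\rho_{k-1}=0$. As $W_{k}$ is a martingale difference of variance $\Delta_{k}$, induction gives $\E R_{k}^{2}=\rho_{k}$. Let $W_{k}^{(j)}$ and $R_{k}^{(j)}$ be obtained by deleting the terms of branch $j$ from (\ref{eqn:residual}), with the same coefficients. They are independent of branch $j$, and their second moments are at most $\Delta_{k}$ and $\rho_{k}$. We choose
\begin{align}\label{eqn:controls}
\frac{f_{jk}}{\sqrt{\alpha T}}=v_{j}\left[-a_{k}W_{k}^{(j)}\frac{D_{jk}}{\xi'(q_{k})}+\lambda_{k}R_{k-1}^{(j)}\frac{D_{jk}-D_{j,k-1}}{\Delta_{k}'}\right]+c_{k}\zeta_{jk}.
\end{align}
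Each term has mean zero given $\mathcal{F}_{k-1}$, so controls with different $k$ are orthogonal. The two terms in the bracket are orthogonal because $\E W_{k}^{(j)}R_{k-1}^{(j)}=0$. Using $\Delta_{k}\le\xi'(q_{k})/T$, the bracket has second moment at most
\begin{align}
\frac{a_{k}^{2}\Delta_{k}}{\xi'(q_{k})}+\frac{\lambda_{k}^{2}\rho_{k-1}}{\Delta_{k}'}\le\frac{a_{k}^{2}+b_{k}^{2}}{T}\le\frac{1}{\alpha T}.
\end{align}
We can therefore pick $c_{k}\in[0,(\alpha T)^{-1/2}]$ so that $\E f_{jk}^{2}=1$, and (\ref{eqn:controls}) defines controls.

The variables $B_{jk}$, $M_{jk}$, and $D_{jk}$ are $\Os(1)$. By Rosenthal's inequality so is $W_{k}$, and hence so are $R_{k}$, $U_{j}$, and $h_{j}$. Deleting one branch changes $W_{k}$ and $R_{k}$ by $\Os(K^{-1/2})$. Given $\mathcal{F}_{n}$, the $h_{j}$ are independent Gaussians with means $B_{jn}+K^{-1/2}U_{j}$ and variance $1/T=1-q_{n}$. Taylor's theorem then gives
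\begin{align}
\bar{S}\equiv\E[S\,|\,\mathcal{F}_{n}]=\frac{1}{\sqrt{K}}\sum_{j}v_{j}G\left(q_{n},B_{jn}+\frac{U_{j}}{\sqrt{K}}\right)=\sum_{k=1}^{n}W_{k}+\frac{1}{K}\sum_{j}v_{j}D_{jn}U_{j}+\Os(K^{-1/2}).
\end{align}
Insert (\ref{eqn:controls}) into the second term, and restore the deleted branch. This leaves averages over independent branches, each within $\Os(K^{-1/2})$ of its mean by Rosenthal's inequality. The means are $\E D_{jn}D_{jk}=\xi'(q_{k})$, $\E D_{jn}(D_{jk}-D_{j,k-1})=\Delta_{k}'$, and $\E D_{jn}\zeta_{jk}=0$. Consequently,
\begin{align}\label{eqn:telescope}
\bar{S}=\sum_{k=1}^{n}\left[(1-a_{k})W_{k}+\lambda_{k}R_{k-1}\right]+\Os(K^{-1/2})=y-R_{n}+\Os(K^{-1/2}).
\end{align}

It remains to bound $R_{n}$ and $S-\bar{S}$. We can write $R_{n}=\varpi y+K^{-1/2}\sum_{j}v_{j}Y_{j}$, where $\varpi$ is deterministic and the $Y_{j}=\Os(1)$ are independent, identically distributed, centered, and independent of $y$. Then $\varpi^{2}\tau^{2}+\E Y_{1}^{2}=\rho_{n}$. As $|y|\le C\tau$, Rosenthal's inequality gives $\Vert R_{n}\Vert_{L^{p}}\le C_{p}\sqrt{\rho_{n}}+C_{p}'T^{C}K^{1/p-1/2}$.

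Next, let $V(x)=\var g(x+Z/\sqrt{T})$, so that $|V(x)|+|V'(x)|\le C\sqrt{T}(1+|x|)^{C}$ and $\E V(B_{jn})=1-\xi(q_{n})$. Then
\begin{align}
\var(S\,|\,\mathcal{F}_{n})=\frac{1}{K}\sum_{j}V\left(B_{jn}+\frac{U_{j}}{\sqrt{K}}\right)=1-\xi(q_{n})+\Os(K^{-1/2}).
\end{align}
Applying Rosenthal's inequality conditionally on $\mathcal{F}_{n}$, and using $g(h_{j})=\Os(1)$, we get $\Vert S-\bar{S}\Vert_{L^{p}}\le C_{p}\sqrt{1-\xi(q_{n})}+C_{p}'T^{C}K^{-1/4}$ for $p\ge4$. Together with (\ref{eqn:telescope}), this proves (\ref{eqn:moments}). \eop

\subsection{Repairing the remaining patterns}

We now prove Lemma \ref{lem:main}. Take $T=\lfloor K^{c_{1}}\rfloor$, with $0<c_{1}<1$ so small that each of the finitely many factors $T^{C}$ in this appendix is at most $K^{1/8}$. Apply Lemma \ref{lem:reduction} with the controls of Lemma \ref{lem:controls}.

The empirical law of the targets and preactivations converges weakly, in probability, to the law of $(y,h_{1},\ldots,h_{K})$. Each $h_{j}$ has a density, and (\ref{eqn:tame}) makes $g$ continuous almost everywhere. Hence $\mathcal{E}(\mathbf{w})\to\E\min\{|S-y|,1\}$ in probability, and (i) follows from (\ref{eqn:moments}).

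For (ii), we first show that almost all patterns tolerate small perturbations. Given $\mathcal{F}_{n}$, the $h_{j}$ are independent, with densities at most $\sqrt{T}\le K$. By (\ref{eqn:tame}), we can choose $r=K^{-C_{0}}$ so that $\Omega_{j}=\omega_{r}(h_{j})\mathbf{1}\{|h_{j}|\le K\}$ has conditional first and second moments at most $1/K$. Also $\Omega_{j}=\Os(1)$, so Rosenthal's inequality, applied conditionally, gives $K^{-1/2}\sum_{j}\Omega_{j}=\Os(K^{-1/4})$. Combining this with (\ref{eqn:somepower}), (\ref{eqn:moments}), and the hypothesis on $\rho_{n}$, we find a $c_{2}>0$ such that, for all $p$,
\begin{align}
\bigg\Vert\,|S-y|+\frac{1}{\sqrt{K}}\sum_{j}\Omega_{j}\bigg\Vert_{L^{p}}=\mathcal{O}(K^{-2c_{2}}),\qquad\Vert h_{j}\Vert_{L^{p}}=\mathcal{O}(K^{1/8}).
\end{align}
Call a pattern \emph{safe} if $\max_{j}|h_{j}|\le K$ and $|S-y|+K^{-1/2}\sum_{j}\omega_{r}(h_{j})\le K^{-c_{2}}$. Moving each field of a safe pattern by less than $r$ keeps the output within $K^{-c_{2}}$ of the target. By Markov's inequality, the probability that a pattern is unsafe, given its target, decays faster than every power of $K$, uniformly in the target.

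Divide the range of the targets into intervals of length $K^{-c_{2}}$. With high probability, every interval that contains a target contains the target of a safe pattern. Form $\mathbf{h}_{j}^{\ast}$ from $\mathbf{h}_{j}$ by replacing the $K$ fields of each unsafe pattern with those of one safe pattern from the same interval. Any weights with $\Vert\mathbf{X}_{j}\hat{\mathbf{w}}_{j}-\mathbf{h}_{j}^{\ast}\Vert_{\infty}<r$ for all $j$ then fit every target to within $2K^{-c_{2}}$. By Lemma \ref{lem:reduction}, the law of large numbers, and the Cauchy--Schwarz inequality, for each fixed $A$ we have with high probability
\begin{align}\label{eqn:smallrepair}
\frac{1}{P}\Vert\mathbf{h}_{j}^{\ast}-\mathbf{X}_{j}\mathbf{w}_{j}\Vert^{2}\le\E\left[(K+|h_{j}|)^{2}\,\mathbf{1}\{\text{unsafe}\}\right]+o(1)\le K^{-2A}.
\end{align}

To turn this into a uniform bound, we use a duality argument of the kind behind Kashin representations \cite{lv}. Split any $\mathbf{z}\in\mathbb{R}^{P}$ as $\mathbf{z}'+\mathbf{z}''$, where $\mathbf{z}'$ keeps the $m$ entries of largest magnitude. Then $\Vert\mathbf{z}''\Vert\le\Vert\mathbf{z}\Vert_{1}/\sqrt{m}$. On the event (\ref{eqn:rip}), we also have $\Vert\mathbf{z}'\Vert\le2d^{-1/2}(\Vert\mathbf{X}_{j}^{\mathrm{T}}\mathbf{z}\Vert+2\sqrt{P}\Vert\mathbf{z}''\Vert)$. For large $K$, it follows that
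\begin{align}
\Vert\mathbf{z}\Vert\le\frac{2}{\sqrt{d}}\Vert\mathbf{X}_{j}^{\mathrm{T}}\mathbf{z}\Vert+\frac{1+4\sqrt{P/d}}{\sqrt{m}}\Vert\mathbf{z}\Vert_{1}\le\frac{K^{2}}{\sqrt{P}}\left(\Vert\mathbf{X}_{j}^{\mathrm{T}}\mathbf{z}\Vert+\Vert\mathbf{z}\Vert_{1}\right).
\end{align}
The right side is the support function of the compact convex set $\{\mathbf{X}_{j}\mathbf{u}+\mathbf{e}:\Vert\mathbf{u}\Vert,\Vert\mathbf{e}\Vert_{\infty}\le K^{2}/\sqrt{P}\}$, which therefore contains the Euclidean unit ball. By (\ref{eqn:smallrepair}), the convex function
\begin{align}
\mathbf{u}\mapsto\max\left\{\Vert\mathbf{u}\Vert,\ \Vert\mathbf{X}_{j}(\mathbf{w}_{j}+\mathbf{u})-\mathbf{h}_{j}^{\ast}\Vert_{\infty}\right\}
\end{align}
has minimum at most $K^{2-A}$. A point $\mathbf{u}$ of value at most $2K^{2-A}$ can be found in time polynomial in $d$. Let $\hat{\mathbf{w}}_{j}$ be the normalization of $\mathbf{w}_{j}+\mathbf{u}$. Since $\Vert\mathbf{h}_{j}^{\ast}\Vert_{\infty}\le K$, we get $\Vert\mathbf{X}_{j}\hat{\mathbf{w}}_{j}-\mathbf{h}_{j}^{\ast}\Vert_{\infty}\le CK^{3-A}$. This is less than $r$ for $A=C_{0}+4$ and large $K$, which proves (ii) with $c=c_{2}/2$. \eop

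\section{Solution of the residual recursion}\label{app:recursion}

In this appendix, we choose schedules for which (\ref{eqn:recursion}) ends near zero. For fixed $(a,b)$, we call a nonnegative, twice continuously differentiable function $\bar{\rho}$ a \emph{barrier} on an interval if, on that interval,
\begin{align}\label{eqn:barrier}
\bar{\rho}'\ge(1-a)^{2}\xi'-2b\sqrt{\bar{\rho}\,\xi''}.
\end{align}

Suppose that step $k$ uses $(a,b)$, that $\bar{\rho}$ is a barrier on $[q_{k-1},q_{k}]$, and that $\xi''$ and $|\bar{\rho}''|$ are at most $L$ there. Write (\ref{eqn:recursion}) as $\rho_{k}=\Psi_{k}(\rho_{k-1})$, and put $q=q_{k-1}$. Since $\xi''(q)/T\le\Delta_{k}'\le L/T$ and $\Delta_{k}\le\xi'(q)/T+L/T^{2}$, expanding the square gives
\begin{align}
\Psi_{k}(\bar{\rho}(q))\le\bar{\rho}(q)+\frac{(1-a)^{2}\xi'(q)-2b\sqrt{\bar{\rho}(q)\xi''(q)}}{T}+\frac{(b^{2}+1)L}{T^{2}}\le\bar{\rho}(q_{k})+\frac{(b^{2}+2)L}{T^{2}}.
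\end{align}
The map $\Psi_{k}$ is nondecreasing and 1-Lipschitz, so
\begin{align}\label{eqn:compare}
[\rho_{k}-\bar{\rho}(q_{k})]_{+}\le[\rho_{k-1}-\bar{\rho}(q_{k-1})]_{+}+(b^{2}+2)L/T^{2}.
\end{align}

\subsection{Loads up to the counting bound}

We now prove Theorem \ref{thm:lower}. Condition (\ref{eqn:shape}) is equivalent to
\begin{align}\label{eqn:shape2}
(1-q^{2})\,\xi''\ge2(1-\ell)\,q\,\xi'.
\end{align}
Take $a=\ell$ and $b^{2}=\ell(1-\ell)$ at every step, which is allowed for $\alpha\le1/\ell$. We seek a barrier of the form
\begin{align}\label{eqn:ansatz}
\bar{\rho}=\frac{(1-\ell)^{2}}{2\ell}(1-q^{2})\,\xi'\,\psi,\qquad\psi\ge0.
\end{align}
Two applications of (\ref{eqn:shape2}) give
\begin{align}
\bar{\rho}'\ge(1-\ell)^{2}\xi'\left[\frac{1-q^{2}}{2\ell}\psi'-q\psi\right],\qquad b\sqrt{\bar{\rho}\,\xi''}\ge(1-\ell)^{2}\xi'\sqrt{q\psi}.
\end{align}
The left side of (\ref{eqn:barrier}) therefore exceeds the right by at least
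\begin{align}\label{eqn:slack}
(1-\ell)^{2}\xi'\left[\frac{1-q^{2}}{2\ell}\psi'-\left(1-\sqrt{q\psi}\right)^{2}\right].
\end{align}
Choose $\psi=1-\ell(1-q)^{2}$. Then $q\le\psi\le1$, so the bracket in (\ref{eqn:slack}) is at least $(1+q)(1-q)^{2}-(1-q)^{2}=q(1-q)^{2}$. Thus $\bar{\rho}$ is a barrier on $[0,1)$, with $\bar{\rho}(0)=(1-\ell)^{3}g_{1}^{2}/(2\ell)$.

If $g_{1}=0$, we add to $\bar{\rho}$ a small multiple of a smooth nonnegative function that equals one on $[0,1/4]$ and zero on $[1/2,1)$. This does not increase the right side of (\ref{eqn:barrier}). It changes the left side only on $[1/4,1/2]$, where the excess is bounded away from zero. In either case, we obtain a barrier with $\tau_{0}^{2}\equiv\bar{\rho}(0)>0$.

Let $\tau\le\tau_{0}$ and $\varepsilon=T^{-1/5}$, and let $q_{k}$ be the last grid point in $[0,1-\varepsilon]$. On this interval we may take $L=C\varepsilon^{-4}$, so summing (\ref{eqn:compare}) gives $\rho_{k}\le\bar{\rho}(q_{k})+CT^{-1/5}$. Convexity gives $(1-q)\xi'(q)\le1-\xi(q)$, hence $\bar{\rho}(q_{k})\le C[1-\xi(q_{k})]$. The remaining steps increase $\rho$ by at most $1-\xi(q_{k})$ in total. By (\ref{eqn:somepower}),
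\begin{align}\label{eqn:end}
\rho_{T-1}\le C[1-\xi(1-2\varepsilon)]+CT^{-1/5}\le CT^{-c}.
\end{align}
Theorem \ref{thm:lower} now follows from Lemma \ref{lem:main}(ii). \eop

\subsection{Loads just above the counting bound}

We next prove the upper bound in Theorem \ref{thm:transition}. At $\alpha=(1+\eta)/\ell$, take $a=\ell$ and $b^{2}=1/\alpha-\ell^{2}\equiv\ell(1-\ell)(1-\eta')^{2}$. For small $\eta$, we have $0<\eta'\le C\eta$. The bracket in (\ref{eqn:slack}) now has the additional term $-2\eta'\sqrt{q\psi}$. We compensate by choosing
\begin{align}
\psi=1-\ell(1-q)^{2}+8\eta'\artanh q,\qquad0\le q\le q_{\ast}\equiv\tanh\frac{1}{8\sqrt{\eta'}}.
\end{align}
On this interval, $q\le\sqrt{q\psi}\le1+\sqrt{\eta'}/2\le3/2$. The modified bracket is thus at least
\begin{align}
(1+q)(1-q)^{2}+4\eta'-\left[(1-q)^{2}+\eta'/4\right]-3\eta'\ge q(1-q)^{2}.
\end{align}
This is the same lower bound as before, so we have a barrier on $[0,q_{\ast}]$ with the same $\tau_{0}$. Summing (\ref{eqn:compare}) up to $q_{\ast}$ and letting $T\to\infty$ gives $\rho_{\ast}\le C[1-\xi(q_{\ast})]$, with $C$ independent of $\eta$. Since $1-q_{\ast}\le2\exp[-1/(4\sqrt{\eta'})]$, the claim follows from (\ref{eqn:somepower}) and Lemma \ref{lem:main}(i). \eop

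\subsection{Loads near one}

For any tame $g$ and $\alpha<1$, take $a=1$ and $b=\sqrt{1/\alpha-1}$. The recursion then adds no noise, and every step with $q_{k-1}\ge1/2$ lowers $\sqrt{\rho}$ by at least $b\sqrt{\xi''(1/2)}/T$ until it reaches zero. If $\tau\le b\sqrt{\xi''(1/2)}/3$, then $\rho_{T-1}=0$ for large $T$, and so $\aA\ge1$. If $g\in\mathcal{H}^{1}(\gamma)$, then $1-\xi(1-\varepsilon)\le\xi'(1)\varepsilon$, and Theorem \ref{thm:upper} gives $\aA\le1$. This proves Theorem \ref{thm:examples}(a).

Now let $g$ have exponent $\ell<1$. An asymptotic power law may be differentiated when the derivative is monotone \cite{bgt}. Hence $\xi'(1-\varepsilon)\sim\beta\ell\varepsilon^{\ell-1}$ and $\xi''(1-\varepsilon)\sim\beta\ell(1-\ell)\varepsilon^{\ell-2}$. Fix $\ell'\in(\ell,1)$. Then (\ref{eqn:shape2}) holds with $\ell'$ in place of $\ell$ on some interval $[\hat{q},1)$, $\hat{q}>0$. On that interval, (\ref{eqn:ansatz}) with $\ell'$ and $\psi=1-\ell'(1-q)^{2}$ is a positive barrier $\bar{\rho}$. Choose $\alpha\in(1,1/\ell']$ and $\tau>0$ such that
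\begin{align}
\tau^{2}+(1-\alpha^{-1/2})^{2}<\bar{\rho}(\hat{q}).
\end{align}
Use $(a,b)=(\alpha^{-1/2},0)$ up to the first grid point beyond $\hat{q}$. For large $T$, the recursion is below the barrier at that point. From then on, use $a=\ell'$ and $b^{2}=\ell'(1-\ell')$. The derivation of (\ref{eqn:end}) applies unchanged, so $\alpha$ is storable. With Theorem \ref{thm:upper}, this proves the inequalities $1<\aA\le1/\ell$ in Theorem \ref{thm:examples}(b).

\section{The capacity for particular activation functions}\label{app:examples}

In this appendix, we complete the proof of Theorem \ref{thm:examples} and justify the examples in the main text. We will write standard Gaussians of correlation $1-\varepsilon$ as $X=U+V$ and $Y=U-V$, where $U$ and $V$ are independent centered Gaussians of variances $1-\varepsilon/2$ and $\varepsilon/2$, and $\varepsilon\le1$.

\subsection{Threshold and monotone functions}

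For $\Theta(x-\vartheta)$, the derivative of $\mathbb{P}(X>\vartheta,Y>\vartheta)$ with respect to the correlation is the joint density at $(\vartheta,\vartheta)$. Therefore
\begin{align}
\sqrt{1-q^{2}}\,\xi'(q)\propto\exp\left(-\frac{\vartheta^{2}}{1+q}\right).
\end{align}
This is nondecreasing and bounded, so Theorems \ref{thm:upper} and \ref{thm:lower} apply with $\ell=1/2$, and $\aA=2$.

Now let $g$ be tame and, without loss of generality, nondecreasing. The function $\tilde{g}=g|g|$ is also nondecreasing, and $[g(X)-g(Y)]^{2}\le2|\tilde{g}(X)-\tilde{g}(Y)|$. The derivative of $\phi(t)=\E\,\tilde{g}(U+t)$ is bounded by a polynomial in $|t|$, uniformly in $\varepsilon$. Thus
\begin{align}
1-\xi(1-\varepsilon)\le\E[\phi(|V|)-\phi(-|V|)]=\mathcal{O}(\sqrt{\varepsilon}),
\end{align}
and Theorem \ref{thm:upper} gives $\aA\le2$. This proves (c).

\subsection{Homogeneous functions}

Let $g_{k}$, $k\ge0$, here denote the Hermite coefficients of a positively homogeneous function of degree $\nu>0$, before centering and scaling. Multiplying Euler's relation $xg'=\nu g$ by $\He_{k}$ and integrating by parts gives $\sqrt{(k+1)(k+2)}\,g_{k+2}=(\nu-k)g_{k}$. The series $F(q)=\sum_{k\ge0}g_{k}^{2}q^{k}$ therefore satisfies
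\begin{align}
(1-q^{2})F''=(1-2\nu)qF'+\nu^{2}F,\qquad\text{that is,}\qquad\left[(1-q^{2})^{1/2-\nu}F'\right]'=\nu^{2}(1-q^{2})^{-1/2-\nu}F.
\end{align}
The function $F$ is bounded and nonnegative on $[0,1]$, and $\xi'\propto F'$. For $\nu<1/2$, the right side of the second equation is integrable. Hence $(1-q^{2})^{1-\ell}\xi'$ is nondecreasing and bounded for $\ell=\nu+1/2$, and $\aA=2/(1+2\nu)$. For $\nu=1/2$, the same equation shows that $\xi'$ grows only logarithmically. Theorem \ref{thm:upper} then applies with every $\ell<1$, and with (a) it gives $\aA=1$. For $\nu>1/2$, the function belongs to $\mathcal{H}^{1}(\gamma)$. This proves (d).

\subsection{Polynomial corrections}

Let $g$ be tame with exponent $\ell<1$. Adding a polynomial changes finitely many Hermite coefficients, so it preserves both tameness and the exponent. Hence $\aA(g+Q)\le1/\ell$.

For the reverse inequality, let $\Lambda_{k}=\sum_{i>k}g_{i}^{2}$, so that $1-\xi(q)=(1-q)\sum_{k\ge0}\Lambda_{k}q^{k}$. Karamata's theorem states that a nonnegative monotone sequence whose generating function is asymptotic to $\beta(1-q)^{\ell-1}$ is itself asymptotic to $\beta k^{-\ell}/\Gamma(1-\ell)$ \cite{bgt}. Thus $\Lambda_{k}\sim\beta\Lambda_{k}^{\circ}$, where the $\Lambda_{k}^{\circ}$ are the Taylor coefficients of $(1-q)^{\ell-1}$, which are positive and decreasing.

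Fix a large $m$, and change $g_{1},\ldots,g_{m}$ so that the tail sums become $\hat{\Lambda}_{k}=\Lambda_{k}^{\circ}\Lambda_{m}/\Lambda_{m}^{\circ}$ for $k\le m$, while $\hat{\Lambda}_{k}=\Lambda_{k}$ for $k>m$. This is possible because the new sequence is nonincreasing, and it adds a polynomial $Q$ to $g$. As $m\to\infty$, we have $\hat{\Lambda}_{k}/(\beta\Lambda_{k}^{\circ})\to1$ uniformly in $k$. Therefore $\hat{F}(q)=\sum_{k}\hat{\Lambda}_{k}q^{k}$ and its first two derivatives are $1+o(1)$ times those of $\beta(1-q)^{\ell-1}$, uniformly on $[0,1)$. Before normalization, the new correlation function is $\hat{\xi}=\hat{\Lambda}_{0}-(1-q)\hat{F}$, so
\begin{align}
\hat{\xi}'=\hat{F}-(1-q)\hat{F}'=\beta(1-q)^{\ell-1}[\ell+o(1)],\qquad\hat{\xi}''=2\hat{F}'-(1-q)\hat{F}''=\beta(1-q)^{\ell-2}[\ell(1-\ell)+o(1)].
\end{align}
For any $\ell'\in(\ell,1)$ and large $m$, this gives $(1-q)\hat{\xi}''\ge(1-\ell')\hat{\xi}'$ on $[0,1)$. Since $1+q\ge2q$, condition (\ref{eqn:shape2}) holds with $\ell'$, and $\aA(g+Q)\ge1/\ell'$. This completes the proof of (b).

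\subsection{Continuous activations with small exponents}

Let $g(x)=\sum_{n\ge1}n^{-2}\cos(n^{m}x)$ for an integer $m\ge2$. Its increments over a distance $r\le1$ are at most $\sum_{n}n^{-2}\min\{2,n^{m}r\}\le Cr^{1/m}$, so it is tame. We have
\begin{align}
g(X)-g(Y)=-2\sum_{n}n^{-2}\sin(n^{m}U)\sin(n^{m}V).
\end{align}
Here $\E\sin(n^{m}U)\sin(k^{m}U)=\delta_{nk}/2+\mathcal{O}(e^{-\max\{n,k\}^{2}/4})$, while $|\E\sin(n^{m}V)\sin(k^{m}V)|\le(nk)^{m}\varepsilon$. Hence
\begin{align}
\E[g(X)-g(Y)]^{2}=\sum_{n}\frac{1-e^{-n^{2m}\varepsilon}}{n^{4}}+\mathcal{O}(\varepsilon)\sim\varepsilon^{3/(2m)}\int_{0}^{\infty}\frac{1-e^{-u^{2m}}}{u^{4}}\,du,
\end{align}
where the last step is a Riemann sum. The exponent is $3/(2m)$. By (b), polynomial corrections of this function have capacities approaching $2m/3$.

\subsection{A small jump added to a linear function}

Finally, consider $g(x)=x+\kappa\sign(x)$, whose normalization we absorb into $\tau$. Its output vector is $\mathbf{s}_{\mathrm{lin}}+\kappa\,\mathbf{s}_{\mathrm{sign}}$. Fix $\alpha>1$.

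For a fixed unit vector $\mathbf{z}\in\mathbb{R}^{P}$, the supremum of $\mathbf{z}\cdot\mathbf{s}_{\mathrm{sign}}(\mathbf{w})$ separates over branches. Half-spaces have Vapnik--Chervonenkis dimension $d$, so Dudley's entropy bound \cite{blm} gives $\E\sup_{\mathbf{u}}|\sum_{\mu}z_{\mu}\sign(\mathbf{u}\cdot\mathbf{x}_{j}^{\mu})|\le C\sqrt{d}$. The supremum over $\mathbf{w}$ thus has mean at most $C\sqrt{N}$. Changing one $\mathbf{x}_{j}^{\mu}$ changes it by at most $2|z_{\mu}|/\sqrt{K}$, so it exceeds its mean by $t$ with probability at most $e^{-t^{2}/2}$. A union bound over a $1/2$-net of at most $5^{P}$ unit vectors shows that $\sup_{\mathbf{w}}\Vert\mathbf{s}_{\mathrm{sign}}\Vert\le C\sqrt{P}$ with high probability, for an absolute constant $C$.

The vector $\mathbf{s}_{\mathrm{lin}}$ is the image of a unit vector under a $P\times N$ standard Gaussian matrix. Its norm is therefore at least $[1-\alpha^{-1/2}-o(1)]\sqrt{P}$. It lies in a uniformly random $N$-dimensional subspace, whose distance from $\mathbf{y}$ is $[\tau\sqrt{1-1/\alpha}+o(1)]\sqrt{P}$. If the load $\alpha$ is storable at amplitude $\tau$, then letting the tolerance tend to zero gives both
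\begin{align}
\tau\sqrt{1-1/\alpha}\le C\kappa\qquad\text{and}\qquad1-\alpha^{-1/2}\le\tau+C\kappa.
\end{align}
These inequalities force $\alpha\to1$ as $\kappa\downarrow0$. Together with (a), this shows that $\aA\to1$.

\end{document}
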